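# One Regression and One Norm Simplify the Theory of Guided Beckmann Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable Beckmann Maps (SBM) are one-step generators trained along a current that depends on the map itself. Their main theorem states that the guided stop-gradient update vanishes exactly at solutions of a conservation equation. A companion theorem constructs such solutions near the data when guidance is weak. We give simpler, self-contained proofs of both. For the first, we pool the two losses into one regression, whose normal equation is the conservation equation. For the second, we exhibit a norm on perturbations that the guided flow contracts, and work in Cartesian coordinates throughout. This argument also removes the weak-guidance assumption: local self-consistent maps exist at every finite guidance strength.

## 1 Introduction

A one-step generator turns noise into a sample with a single function evaluation. In Beckmann Transport Models (BTM) (Lee et al., 2026), that function sends a point to the end of its trajectory under an autonomous flow. Unneberg et al. (2026) add classifier-free guidance (Ho and Salimans, 2022) by correcting the flow with the difference between the conditional and null maps. The flow then depends on the map that is meant to predict its endpoints.

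Two theorems of Unneberg et al. support this construction. Their main result, the *consistency theorem* (their Section 3.3), identifies the stationary points of the training rule. Its proof writes the update as a sum of two vector measures and separates them by Lebesgue decomposition. Their *local existence theorem* (their Appendix A.4) produces a stationary map that really predicts endpoints. Its proof is much longer. It uses moving charts, an ODE on the unit normal bundle with the radius as clock, and a return to Cartesian coordinates.

We simplify each proof through one observation. For consistency, a training input almost surely reveals which loss it belongs to, so a single conditional expectation contains both equations. For existence, the normal part of a perturbation decays at the same rate as the distance to the data, so a single weighted norm controls the linearized flow.

Our contributions are:

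1. **Consistency from one regression.** We prove the full equivalence in a few lines, without vector measures or their decomposition (Theorem 1).
2. **Existence from one contracting norm.** We recover every conclusion of the local existence theorem from a differential inequality and an exact comparison identity (Theorem 2).
3. **Arbitrary guidance strength.** The same proof covers every finite guidance strength, and needs one derivative fewer on the manifold and on the data densities.

### 1.1 Related work

**Autonomous flows and guidance.** Lee et al. (2026) prove that the ordinary autonomous flow transports noise to data and that its endpoint map is stationary for the unguided update. Lin et al. (2026) learn autonomous flow maps and apply guidance to the field. The closest work is Unneberg et al. (2026). From their proofs we keep the residual formulas and their local integrability bound, the kernel representation and moment counting, the endpoint iteration in a weighted supremum norm, and the use of nearly tangent chords. We prove each of these where it is needed.

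**Stop-gradient objectives as regressions.** Shen et al. (2026, Theorem 1) characterize stationary points of stop-gradient losses through the conditional mean of the target. Our consistency proof follows their viewpoint. Their statement assumes a $C^1$ model and a continuous mean target. Neither is available here, so we argue directly in $L^2$.

**Contraction and asymptotic phase.** State-dependent norms for linearized flows are standard in contraction analysis (Lohmiller and Slotine, 1998; Forni and Sepulchre, 2014). Our comparison identity is an infinite-horizon form of nonlinear variation of constants (Alekseev, 1961). Endpoint maps are instances of asymptotic phase (Aulbach et al., 1986). We borrow these ideas but invoke no theorem from this literature.

## 2 Beckmann maps and the guided current

Draw noise $x_0\sim\mu_0$, conditional data $x_1\sim\mu_1^c$ and a time $S\sim U(0,1)$ independently. Set $I_s=(1-s)x_0+sx_1\in\mathbb R^d$, and let $\nu_c$ denote both the law of $I_S$ and its density. The autonomous denoiser $\bar z_c$ and its field $V_c$ are given by

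$$
h_c(x)=\nu_c(x)\,\mathbb E\Big[\frac1{1-S}\,\Big|\,I_S=x\Big],\qquad
\bar z_c(x)=\frac{\nu_c(x)}{h_c(x)}\,\mathbb E\Big[\frac{x_1}{1-S}\,\Big|\,I_S=x\Big],\qquad
V_c=\bar z_c-\mathrm{id}. \tag{1}
$$

The ordinary conditional Beckmann map $T_c^1$ sends a point to the limit of its $V_c$-trajectory. The unconditional data law $\mu_1^\emptyset$ gives $V_\emptyset$ and the ordinary null map in the same way.

Fix a guidance strength $\omega\ge1$ and put $\alpha=1-\omega^{-1}$. For Borel maps $T$ and $T_\emptyset$, the guided direction is

$$
\dot I_S^\omega=x_1-x_0+\frac{\alpha}{1-S}\,(T-T_\emptyset)(I_S). \tag{2}
$$

The guided current is

$$
J_c^\omega[T](x):=\nu_c(x)\,\mathbb E[\dot I_S^\omega\mid I_S=x]
=h_c(x)\,\big(V_c+\alpha(T-T_\emptyset)\big)(x). \tag{3}
$$

The second equality holds wherever (1) is well defined, because $x_1-x_0=(x_1-I_S)/(1-S)$. We call $T$ *self-consistent* if the trajectory of this current from $x$ tends to $T(x)$.

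Let $M$ be the set carrying the data, and write $DT$ for the Jacobian of $T$. The *guided conservation equation* is

$$
DT\,J_c^\omega[T]=0\quad\text{a.e. off }M,\qquad T=\mathrm{id}\quad\mu_1^c\text{-a.e.} \tag{4}
$$

The SBM objective adds a transport loss to a boundary loss:

$$
\begin{aligned}
\mathcal L_c^\omega(T)={}&\mathbb E\big|T(I_S)-\operatorname{sg}\big(T(I_S)+DT(I_S)\dot I_S^\omega\big)\big|^2\\
&+\lambda\,\mathbb E\big|T(x_1)-\operatorname{sg}\big(x_1+\alpha(T-T_\emptyset)(x_1)\big)\big|^2 .
\end{aligned}\tag{5}
$$

Its stopped variation $\delta_{\rm sg}\mathcal L_c^\omega(T)[H]$ is obtained by replacing $T$ with $T+tH$ outside $\operatorname{sg}$ and differentiating at $t=0$.

## 3 Consistency and existence for guided maps

### 3.1 From two losses to one regression

> **Theorem 1 (Consistency; Unneberg et al., 2026).** Let $1\le\omega<\infty$ and $\lambda>0$. Let $\mu_1^c$ be carried by a Lebesgue-null Borel set $M$, for instance a smooth manifold of dimension less than $d$. Suppose that $\nu_c\ll dx$, that $T$ is differentiable a.e. off $M$, and that
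> $$T_\emptyset=\mathrm{id}\quad\mu_1^c\text{-a.e.},\qquad \mathbb E|\dot I_S^\omega|+\mathcal L_c^\omega(T)<\infty .$$
> Then (4) holds if and only if $\delta_{\rm sg}\mathcal L_c^\omega(T)[H]=0$ for all $H\in C_c^\infty(\mathbb R^d;\mathbb R^d)$.

Appendix A.1 contains the proof. Choosing one of the two losses at random turns (5) into a single least-squares problem. It is stationary exactly when the residual has mean zero given the input. Off $M$ this condition is the first half of (4), and on $M$ it is the second.

### 3.2 Endpoint maps exist at every guidance strength

Write $r(x)=\operatorname{dist}(x,M)$.

> **Theorem 2 (Local existence).** Let $M\subset\mathbb R^d$ be a compact embedded $C^2$ manifold without boundary, of codimension $q\ge2$. Let $\mu_0$ have a strictly positive Schwartz density $\rho_0$, let $\mu_1^c$ and $\mu_1^\emptyset$ have strictly positive $C^1$ densities on $M$, and let $T_\emptyset$ be the ordinary null map. Fix any $\omega_*\in(1,\infty)$ and then any sufficiently large $A$.
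>
> There are a tube $U=\{r<r_0\}$ and a constant $C$ such that, for each $1\le\omega\le\omega_*$, some Lipschitz map $T_c^\omega:U\to M$ fixes $M$ and has the following properties.
>
> 1. It is self-consistent, and the trajectories of its current stay in $U$.
> 2. It satisfies $|T_c^\omega-T_c^1|\le C(1-\omega^{-1})\,r$.
> 3. It is the unique self-consistent map among continuous $R:U\to M$ with $|R-\mathrm{id}|\le Ar$.
> 4. Its stopped update, localized to inputs in $U$, vanishes for all $H\in C_c^\infty(U;\mathbb R^d)$.

Unneberg et al. prove this for *some* $\omega_*>1$, with a $C^3$ manifold and $C^2$ densities. Their uniqueness class is smaller than ours, and Remark 6 checks that our map belongs to it.

The proof occupies Appendix A.2. Let $N$ project onto the normal space at the point of $M$ nearest to $x$. On a tube of radius $\varepsilon^2$, we measure a vector $v$ based at $x$ by

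$$
[v]=|Nv|+\frac{r}{\varepsilon}\,|v|. \tag{6}
$$

Along the linearized flow, this norm decays at rate $1-O(\varepsilon)$, which bounds the Jacobian of the endpoint map. Differentiating one endpoint map along the trajectories of another then shows that the endpoint iteration contracts by the factor $(1+O(\varepsilon))\alpha$. Since $\alpha<1$ for every finite $\omega$, a thin enough tube always suffices.

### 3.3 Comparison with the original proofs

| Step | Unneberg et al. (2026) | This paper |
|---|---|---|
| Separating the losses | Two vector measures, their finiteness, Lebesgue decomposition | One conditional expectation |
| Estimating the field | Moving charts, with separate treatment of atoms and of codimension two | One moment bound and one integration by parts |
| Controlling the flow | Normal-bundle ODE, radial clock, four coefficient bounds | One inequality for $[v]$ |
| Comparing endpoint maps | Gronwall estimate, factor $C\alpha$ | Exact identity, factor $(1+O(\varepsilon))\alpha$ |
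| Lipschitz regularity | Radial and angular comparisons | Mean value inequality |

## 4 Limitations and conclusion

**Limitations.** The original consistency proof is already short, so the saving there is modest. Most of the reduction is in the existence proof. Both theorems concern the population objective with a clean boundary loss, and neither addresses convergence of training. Our tube shrinks as $\omega_*$ grows. Global uniqueness fails by the two-mode example of Unneberg et al., which we do not revisit.

**Conclusion.** Consistency of the guided update is the normal equation of one regression. Local existence follows from one contracting norm, and does not require weak guidance.

## A Proofs

### A.1 The pooled regression

We use one textbook fact: $C_c^\infty$ is dense in $L^2(m)$ for every Borel probability measure $m$ on $\mathbb R^d$ (Rudin, 1987, Theorem 3.14, followed by mollification).

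*Proof of Theorem 1.* Toss an independent coin and set

$$
(X,Z)=\begin{cases}
\big(I_S,\ -DT(I_S)\dot I_S^\omega\big)&\text{with probability }1/(1+\lambda),\\[2pt]
\big(x_1,\ (T(x_1)-x_1)/\omega\big)&\text{otherwise.}
\end{cases}
$$

Since $T_\emptyset(x_1)=x_1$, in both cases $Z$ is the prediction minus its stopped target. Thus $Z\in L^2$, the perturbed loss is $(1+\lambda)\,\mathbb E|Z+tH(X)|^2$, and

$$
\delta_{\rm sg}\mathcal L_c^\omega(T)[H]=2(1+\lambda)\,\mathbb E[H(X)\cdot g(X)],\qquad g(x)=\mathbb E[Z\mid X=x]. \tag{7}
$$

By density, (7) vanishes for all $H$ if and only if $g(X)=0$ almost surely. Almost surely $I_S\notin M$ and $x_1\in M$, so $X$ determines the coin. Hence

$$
g=-DT\,J_c^\omega[T]/\nu_c\quad\text{off }M,\qquad g=(T-\mathrm{id})/\omega\quad\text{on }M. \tag{8}
$$

The current is zero wherever $\nu_c$ is, so $g(X)=0$ almost surely is exactly (4). ∎

### A.2 Construction of the local map

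Let $\sigma$ be surface measure on $M$, or counting measure if $M$ is finite. Let $P_z$ and $N_z$ be the orthogonal projections onto the tangent and normal spaces at $z\in M$. Since finitely many $C^2$ graphs cover $M$, these projections are $C^1$ in $z$, and for $z,z'\in M$ and $t>0$,

$$
|N_z-N_{z'}|\le C|z-z'|,\qquad |N_z(z'-z)|\le C|z'-z|^2,\qquad \sigma(B(z,t))\asymp\min(t,1)^{d-q}. \tag{9}
$$

On a small tube, the nearest-point projection $p$ is $C^1$ with bounded derivative. Off $M$, the gradient $\nabla r=(x-p)/r$ is a unit normal at $p(x)$ (Foote, 1984). We abbreviate $P=P_{p(x)}$ and $N=N_{p(x)}$.

#### A.2.1 The denoiser near the data

> **Lemma 3 (Denoiser bounds).** Let $\bar z$ be the conditional or the null denoiser, and let $V=\bar z-\mathrm{id}$. These maps are $C^1$ off $M$, and for small $r>0$,
> $$|V|\le Cr,\qquad |N(\bar z-p)|\le Cr^{3/2},\qquad |D\bar z|\le C,\qquad |N\,D\bar z|\le Cr^{1/2},\qquad |DV\,P|\le Cr .$$

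*Proof.* Let $f$ be the data density. The triple $(I_S,x_1,S)$ has density $(1-s)^{-d}\rho_0\big(\frac{x-sz}{1-s}\big)f(z)$. Substituting $\tau=1/(1-s)$ in (1) gives

$$
h=\int_MKf\,d\sigma,\qquad \bar z=\frac1h\int_Mz\,Kf\,d\sigma,\qquad K(x,z)=\int_1^\infty\tau^{d-1}\rho_0\big(z+\tau(x-z)\big)\,d\tau .
$$

Put $\ell=|x-z|$, so that $\ell\ge r$ and $|z-p|\le2\ell$. Because $M$ is bounded, $\rho_0$ and $\nabla\rho_0$ are $O((1+\tau\ell)^{-d-2})$ at $z+\tau(x-z)$. Applying $\nabla_x$ to the integrand produces a factor $\tau$, while applying $\nabla_x+\nabla_z$ does not. Therefore

$$
K+\ell\,|\nabla_xK|+|(\nabla_x+\nabla_z)K|\le C\ell^{-d}. \tag{10}
$$

In particular, we may differentiate under the integrals off $M$.

For $\ell\le1$, the range $1\le\tau\ell\le2$ and the positivity of $\rho_0$ give $K\ge\ell^{-d}/C$. Integrating over $M\cap B(p,r)$ yields $h\ge r^{-q}/C$. The shell $\{z\in M:2^ir\le\ell<2^{i+1}r\}$ has measure at most $C(2^ir)^{d-q}$. As $q\ge2$, it follows that

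$$
\frac1h\int_M\ell^{\,j-d}\,d\sigma\le Cr^q\sum_{i\ge0}(2^ir)^{j-q}\le Cr^j\qquad\text{for }0\le j\le\tfrac32. \tag{11}
$$

The case $j=1$ gives the first bound. The case $j=3/2$ gives the second, since $|N(z-p)|\le C\ell^2\le C\ell^{3/2}$.

These two bounds imply $|z-\bar z|\le C\ell$ and $|N(z-\bar z)|\le C\ell^{3/2}$. The quotient rule gives

$$
D\bar z\,v=\frac1h\int_M(z-\bar z)\,(v\cdot\nabla_xK)\,f\,d\sigma. \tag{12}
$$

The third and fourth bounds now follow from (10) and (11), with $j=0$ and $j=1/2$.

For the last bound, let $e$ be a unit tangent vector at $p(x)$ and set $Y(z)=P_ze$. Then $|Y-e|\le C\ell$, so (10) gives

$$
e\cdot\nabla_xK+Y\cdot\nabla_zK=(e-Y)\cdot\nabla_xK+Y\cdot(\nabla_x+\nabla_z)K=O(\ell^{-d}).
$$

Insert this in (12) and integrate by parts on the closed manifold $M$, holding $x$ fixed. By (11) with $j=1$,

$$
D\bar z\,e=\frac1h\int_M\big(fY+(z-\bar z)\operatorname{div}_M(fY)\big)K\,d\sigma+O(r)=e+O(r).
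$$

Hence $|DV\,e|\le Cr$. ∎

#### A.2.2 The flow contracts the adapted norm

Work on $\Omega=\{0<r<\varepsilon^2\}$ with $\varepsilon\le1$ small. The norm (6) satisfies

$$
r|v|\le\varepsilon[v],\qquad [v]\le|Nv|+\varepsilon|v|\le2|v| .
$$

Splitting $v=Nv+Pv$ in Lemma 3 gives a constant $C_0$, independent of $\varepsilon$, such that both ordinary fields obey

$$
|DV\,v|\le C_0[v],\qquad |N(DV\,v+v)|\le C_0\,\varepsilon[v]. \tag{13}
$$

Set $L=4C_0\omega_*$ and fix $A\ge2L$. From now on, constants may depend on $\omega_*$ and $A$, but not on $\varepsilon$, $\omega$ or the maps considered. We choose $\varepsilon$ last, small relative to these constants.

All candidate maps below are continuous, take values in $M$, and fix $M$. We call such a map $Q$

- *admissible* if $|Q-\mathrm{id}|\le Ar$;
- *$B$-regular* if it is $C^1$ on $\Omega$ and $|DQ\,v-v|\le B[v]$ for all $v$.

An $L$-regular map is admissible, as one sees by integrating along the segment from $p(x)$ to $x$.

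For admissible $Q$, (9) gives $|N-N_{Q(x)}|\le Cr$. Combine this first with the chord bound in (9), and then with the identity $N_{Q(x)}DQ(x)=0$, which holds because $Q$ takes values in $M$. We obtain

$$
|N(Q-R)|\le Cr\,|Q-R|\quad(Q,R\text{ admissible}),\qquad |N\,DQ|\le Cr\quad(Q\ L\text{-regular}). \tag{14}
$$

> **Lemma 4 (Endpoint regularity).** Let $F=V$, or let $F=V+\alpha(Q-R)$ with $Q,R$ admissible and $0\le\alpha\le1$.
>
> **(a)** Every trajectory $X_t$ of $F$ from $x\in\Omega$ extends to all $t\ge0$ and satisfies $r(X_t)\le e^{-(1-C\varepsilon)t}\,r(x)$. It has a limit $X_\infty\in M$ with $|X_\infty-x|\le Cr(x)$.
>
> **(b)** Suppose also that $Q$ and $R$, if present, are $L$-regular, and that $|DF\,v|\le B[v]$ with $B\le L$. Then the endpoint map $x\mapsto X_\infty$ is $B/(1-C\varepsilon)$-regular.

*Proof.* (a) Lemma 3 and (14) give $|F|\le Cr$ and

$$
\dot r=-r+\nabla r\cdot N\big(\bar z-p+\alpha(Q-R)\big)=-r+O(\varepsilon r).
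$$

So $r$ decreases at the stated rate and stays positive at finite times. The trajectory remains in $\Omega$ and has length at most $Cr(x)$, which proves (a). The same argument applies when $Q$ and $R$ are defined only on a thinner tube.

(b) The field is now $C^1$. Let $\phi_t$ be its flow and put $v_t=D\phi_t(x)v_0$, so that $\dot v=DF\,v$. By (13) and (14), $N\,DF\,v=-Nv+O(\varepsilon[v])$. Also $|\dot N|\le C|F|\le Cr$ and $r/\varepsilon\le\varepsilon$. Hence

$$
\frac{d}{dt}(Nv)=-Nv+O(\varepsilon[v]),\qquad
\frac{d}{dt}\Big(\frac{rv}{\varepsilon}\Big)=-\frac{rv}{\varepsilon}+O(\varepsilon[v]).
$$

The lengths of these two vectors add up to $[v]$, so for almost every $t$,

$$
\frac{d}{dt}[v]\le-(1-C\varepsilon)[v]. \tag{15}
$$

It follows that $|\dot v_t|\le Be^{-(1-C\varepsilon)t}[v_0]$. Thus $D\phi_t$, like $\phi_t$, converges uniformly on $\Omega$. The endpoint map $E=\lim\phi_t$ is therefore $C^1$, and

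$$
|DE\,v_0-v_0|\le\int_0^\infty|\dot v_t|\,dt\le\frac{B}{1-C\varepsilon}\,[v_0].
$$

By (a), $E$ extends continuously to $M$ as the identity. ∎

Taking $F=V$ shows that $T_c^1$ and $T_\emptyset$ are $2C_0$-regular. For admissible $Q$, write

$$
F_Q=V_c+\alpha(Q-T_\emptyset)=J_c^\omega[Q]/h_c .
$$

This field has the same oriented trajectories as the guided current.

Since $\omega\le\omega_*$, we have $\alpha L\le L-4C_0$. If $Q$ is $L$-regular, then

$$
|DF_Q\,v|\le(3C_0+\alpha L)[v]\le(L-C_0)[v].
$$

By Lemma 4(b), for small $\varepsilon$ *the endpoint map $\mathcal E[Q]$ of $F_Q$ is again $L$-regular.*

#### A.2.3 Comparing endpoint maps

Let $U=\{r<\varepsilon^2/2\}$ and $\|W\|_*=\sup_{U\setminus M}|W|/r$.

> **Lemma 5 (Comparison).** Let $Q$ be $L$-regular and let $R$ be admissible on $U$. Every trajectory of $F_R$ from $x\in U\setminus M$ satisfies
> $$|X_\infty-\mathcal E[Q](x)|\le\kappa\,\|R-Q\|_*\,r(x),\qquad \kappa=(1+C\varepsilon)\,\alpha .$$

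*Proof.* The map $E=\mathcal E[Q]$ is constant along trajectories of $F_Q$, so $DE\,F_Q=0$. It is admissible, so $E(X_t)\to X_\infty$. Integrating $\frac{d}{dt}E(X_t)=DE\,(F_R-F_Q)$ gives

$$
X_\infty-E(x)=\alpha\int_0^\infty DE(X_t)\,(R-Q)(X_t)\,dt. \tag{16}
$$

By (14), the vector $w=R-Q$ satisfies $[w]\le C\varepsilon|w|$. Consequently

$$
|DE\,w|\le|w|+L[w]\le(1+C\varepsilon)\,\|R-Q\|_*\,r .
$$

Lemma 4(a) gives $\int_0^\infty r(X_t)\,dt\le r(x)/(1-C\varepsilon)$, and the claim follows. ∎

#### A.2.4 The fixed point and its stopped update

*Proof of Theorem 2.* Take $\varepsilon$ so small that $\kappa\le\min\{2\alpha,\ 1-1/(2\omega_*)\}$ for all $\omega\le\omega_*$. Define $Q_0=T_\emptyset$ and $Q_{n+1}=\mathcal E[Q_n]$, and note that $Q_1=T_c^1$. Every $Q_n$ is $L$-regular, and Lemma 5 gives

$$
\|Q_{n+1}-Q_n\|_*\le2A\kappa^n .
$$

Since $M$ is closed, the sequence converges in $\|\cdot\|_*$ to an admissible map $T=T_c^\omega$ on $U$.

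*Lipschitz bound.* Let $x,y\in U$ with $r(y)\le r(x)$. If $|x-y|<r(x)$, the segment between them lies in $\Omega$, where $|DQ_n|\le1+2L$. Otherwise,

$$
|Q_n(x)-Q_n(y)|\le|x-y|+2A\,r(x)\le(1+2A)|x-y| .
$$

So every $Q_n$, and hence $T$, is $(1+2A)$-Lipschitz on $U$.

*Self-consistency.* Apply Lemma 5 with $(Q,R)=(Q_n,T)$ and let $n\to\infty$. The trajectory of $F_T$ from $x$ ends at $T(x)$. It stays in $U$ by Lemma 4(a).

*Distance from the ordinary map.* Summing the increments gives

$$
\|T-T_c^1\|_*\le\frac{2A\kappa}{1-\kappa}\le8A\omega_*\,(1-\omega^{-1}).
$$

*Uniqueness.* If $R$ is admissible and self-consistent, Lemma 5 gives $\|R-Q_{n+1}\|_*\le\kappa\|R-Q_n\|_*$. Hence $R=T$.

*Stopped update.* By Rademacher's theorem, $T$ is differentiable almost everywhere. It is constant along its own trajectories, so (4) holds on $U$. On the event $I_S\in U$,

$$
|(T-T_\emptyset)(I_S)|\le2A\,r(I_S)\le2A(1-S)|x_1-x_0|,
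$$

so $|\dot I_S^\omega|\le(1+2A)|x_1-x_0|$. As $DT$ is bounded, the residuals with input in $U$ are square integrable. Formulas (7) and (8) therefore apply to $H\in C_c^\infty(U;\mathbb R^d)$, with $g=0$ on $U$. ∎

**Remark 6 (The original class and clock).** Unneberg et al. state uniqueness among continuous $M$-valued maps fixing $M$ for which $a_T=(T(p+r\xi)-p)/r$ is bounded and Lipschitz in $(p,\xi)$, uniformly in $r$. Here $\xi$ is a unit normal at $p$. Such maps are admissible once $A\ge1+\sup|a_T|$, so our uniqueness statement covers them.

Our map also has this regularity. Move $(p,\xi)$ along a $C^1$ curve at fixed $r$, and put $x=p+r\xi$. Then $Nx'=rN\xi'$ and $a_{Q_n}=\xi+(Q_n(x)-x)/r$, so

$$
|a_{Q_n}'|\le|\xi'|+L[x']/r\le(1+2L)|\xi'|+L|p'|/\varepsilon .
$$

The resulting Lipschitz bound is uniform in $r$ and $n$, and passes to $T$.

Finally, trajectories of the velocity $J_c^\omega[T]/\nu_c$ reach $M$ in finite time. The formula for $\nu_c$ is that for $h_c$ with $\tau^{d-2}$ in place of $\tau^{d-1}$, so its kernel is $O(\ell^{1-d})$. By (11), $\nu_c/h_c\le Cr$. The arrival time is thus $\int_0^\infty(\nu_c/h_c)(X_t)\,dt\le Cr(x)$.
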